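\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\ck}{\mathsf{ck}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{The Cost of Avoiding Debate:\\ Near-Optimal Interactive Proofs for Robust Oracle Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak overseer would like to check a computation that consults an oracle, such as a human expert, with the help of one untrusted AI model. Chen, Kalai, and Xi showed that this is possible when the output survives an $\eps$ fraction of wrong oracle answers. For a circuit of depth $D$ with $\ell$ oracle gates in $d$ adaptive levels and queries of length $m$, their statistically sound proof uses $\tO(d/\eps)$ queries, $\tO(dDm\eps\ell+dm/\eps)$ bits of communication, and $\tO(dD)$ rounds.

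We give a doubly-efficient proof in the same model with $O(1/\eps)$ queries, $\tO(\min\{\ell,d\eps\ell\}+D+m/\eps)$ bits, and $\tO(D)$ rounds. We also prove, unconditionally, that the remaining factor $d$ is necessary when $m\ge d$: a verifier that makes $q$ queries and receives $c$ bits needs $c+q=\widetilde\Omega(\min\{\ell,d\ell/q\})$. This holds even with private coins, any number of rounds, and an unbounded honest prover.
\end{abstract}

\section{Introduction}

Suppose that an AI model reviews a large archive, and that its conclusion rests on a million small judgments, each of which a human expert could have made. An overseer can afford to put only a few of these questions to the expert. How can the overseer become convinced of the conclusion? This is an instance of \emph{scalable oversight}. One models the expert as an oracle and the task as a circuit with oracle gates, and asks for an interactive proof that works for every oracle.

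Debate \cite{ICA18,BIP24} solves the problem with two provers, provided that one of them is truthful. With one prover the problem has no general solution, since the output may hinge on a single answer that the verifier never checks \cite{BCG25}. Chen, Kalai, and Xi \cite{CKX26} showed that one prover suffices for \emph{robust} computations, whose output is unaffected by a small fraction of wrong answers.

Their statistically sound protocol pays for adaptivity in every resource of the verifier. If the circuit consults the oracle in $d$ successive levels, then the queries, rounds and communication are all multiplied by $d$. The leading term of the communication is also multiplied by the depth and by the query length. The more efficient protocols now known restrict the cheating prover, who must be computationally bounded \cite{CKX26,GK26} or rewindable \cite{GKRX26}. This leaves the basic question:

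\begin{center}
\emph{What does it cost to verify a robust, adaptive computation against one unrestricted prover?}
\end{center}

\subsection{Our Results}

\paragraph{A more efficient proof system.}
Theorem~\ref{thm:main} improves the main theorem of \cite{CKX26} under the same hypotheses; see Table~\ref{tab}. The verifier makes $O(1/\eps)$ queries however adaptive the circuit is. The leading term of the communication shrinks by a factor $Dm$, and the number of rounds by a factor $d$. Setting $d=1$ also improves their nonadaptive theorem.

The query bound is optimal. Consider the circuit that makes $\ell$ fixed queries and accepts if at most $\eps\ell$ answers are $0$. It takes $\Omega(1/\eps)$ queries to tell the all-ones oracle from one with $3\eps\ell$ randomly placed zeros, if the prover behaves identically on both.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Protocol & Queries & Communication $c$ & Rounds & Verifier time\\
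\midrule
\cite{CKX26}, $d=1$ & $O(1/\eps)$ & $\tO(Dm\eps\ell+m/\eps)$ & $\tO(D)$ & $\tO(c+n)$\\
\cite{CKX26} & $\tO(d/\eps)$ & $\tO(dDm\eps\ell+dm/\eps)$ & $\tO(dD)$ & $\tO(c+dn)$\\
Theorem~\ref{thm:main} & $O(1/\eps)$ & $\tO(\min\{\ell,d\eps\ell\}+D+m/\eps)$ & $\tO(D)$ & $\tO(c+n)$\\
\bottomrule
\end{tabular}
\caption{Statistically sound proofs with constant error for $\eps$-robust circuits with $n$ inputs, depth $D$, and $\ell$ oracle gates in $d$ levels, making queries of length $m$.}\label{tab}
\end{table}

\paragraph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that, once $d$ and $m$ exceed a fixed power of $\log\ell$, every proof system with $q$ queries and communication $c$ has
\[
c+q=\widetilde\Omega\big(\min\{\ell,\ \min\{d,m\}\cdot\ell/q\}\big),
\]
even for $\eps=1/\polylog(\ell)$. For $m\ge d$ this matches the term $\min\{\ell,d\eps\ell\}$ in our protocol.

In particular, consider $c+mq$, which counts the bits exchanged with the prover and the oracle. For $m\ge d$ and depth $\tO(d)$, its optimal value is $\widetilde\Theta(\min\{\ell,\sqrt{d\ell m}\})$ (Corollary~\ref{cor}). The bound of \cite{CKX26} is at best $d^{3/2}m\sqrt\ell$. For $m<d$ our two bounds do not match, but we still get $c+q=\widetilde\Omega(\sqrt\ell)$. Thus the polylogarithmic cost achieved with cryptography or rewinding is impossible against an unrestricted prover.

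\paragraph{Outline of the paper.}
Section~\ref{sec:over} explains the ideas, and Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:upper} gives the protocol and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conc} lists open questions.

\subsection{Related Work}

\paragraph{Robust oracle computation.}
The closest work is \cite{CKX26}, from which we take the model and the plan of sending one checksum per level and checking the levels from last to first. That paper also gives a computationally sound argument in which the prover commits to all answers and the verifier samples $O(1/\eps)$ of them. Guan, Kalai, Rothblum, and Xi \cite{GKRX26} realize this plan without cryptography by rewinding the prover, with communication $\tO(1/\eps)$ for short queries. Goldwasser and Kalai \cite{GK26} give privately verifiable non-interactive arguments for bounded space under LWE. They also prove a lower bound for deterministic, public, non-interactive verification.

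\paragraph{Delegation and proofs of proximity.}
We use the protocol of Goldwasser, Kalai, and Rothblum (GKR) \cite{GKR15}. Binding a prover with a checksum goes back to \cite{RRR16}. The sequence of a checksum, an interactive reduction, and a proximity test is used for bounded-space computation in \cite{CHKX26}. Our proximity test is a variant of known ones: folding is from \cite{RVW13}, and randomly moving one half before folding is from \cite{RR20}. Kalai and Rothblum \cite{KR15} proved a square-root lower bound for interactive proofs of proximity under a cryptographic assumption.

\paragraph{Lower bound techniques.}
Our cheating prover adapts the learning of heavy queries \cite{BM09}, density restoration from lifting theorems \cite{GPW17}, and the second-moment argument for spread families \cite{MNSZ22}. The hard circuit uses backtracking as in \cite{FRPU94}, and an expansion argument in the style of \cite{SS96}.

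\section{Technical Overview}\label{sec:over}

\subsection{The proof system}

\paragraph{Using robustness once.}
The prover sends a checksum of the answers in each level, capable of correcting slightly more than $\eps\ell$ errors. In the analysis, we decode each checksum near the true answers to the queries generated by the previously decoded levels. If decoding always succeeds, the prover is committed to one execution. If that execution accepts falsely, it has more than $\eps\ell$ wrong answers, so a single sample of $O(1/\eps)$ gates finds one.

The proximity tests then serve only to enforce the commitment. Each runs at the full distance $\eps\ell$, so the budget need not be divided among $d$ levels. A level with $L$ gates costs about $L/(\eps\ell)$ queries, and these costs sum to $O(1/\eps)$.

\paragraph{Traversing the circuit once.}
We carry one algebraic claim from the output to the input. At each level it splits into a claim about the previous state and a claim about the answers. The checksum leaves only one nearby candidate for the answers, so one run of GKR suffices, and the depth contributes additively. Queries are never checksummed, since they are functions of the state. This removes the factor $m$.

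The $d$ levels might each have depth $D$. We show that they can be rearranged into $3d$ stages of depth $\lceil D/d\rceil$.

\subsection{The lower bound}

The hard circuit reads a secret, block by block, from addresses that are hashes of the earlier blocks. In some block, the verifier learns only about $(c+q)/d$ bits given the earlier blocks. Within that block, a random symbol of about $\ell/q$ bits is unlikely to be queried. If $c+q\ll d\ell/q$, the cheating prover can leave this symbol undecided, and every later address remains undecided with it.

We replace the later part of the oracle by a sparse random set. Whenever the conversation is about to reveal some later addresses, the prover uses its freedom to make them land in this set. The main work is to show that these choices do not exhaust the undecided symbol. A further difficulty is that the circuit must be robust on accepting instances too. It therefore has to locate and repair corrupted symbols, using only checks that the prover can fake.

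\section{Preliminaries}\label{sec:prelim}

\subsection{Oracle Circuits and Robustness}

An oracle circuit $C$ has ordinary gates of fan-in at most two, and oracle gates that apply a function $O:\bin^*\to\bin$ to their inputs. We write $n$ for the input length, $D$ for the depth, $\ell$ for the number of oracle gates, $m$ for the maximum query length, and $S\ge\max\{n,m\}$ for a bound on the size. The circuit is \emph{$d$-adaptive} if no path contains more than $d$ oracle gates. We may assume $1\le d\le\min\{D,\ell\}$. The verifier knows these parameters, and $\tO$ hides $\polylog(S)$ factors.

\begin{definition}[Robustness]
For $y\in\bin^\ell$, let $C(x;y)$ be the output when each oracle gate $g$ is forced to return $y_g$. The answer $y_g$ is \emph{wrong} if it differs from the value of $O$ on the query that reaches $g$ in this evaluation. We call $C^O$ \emph{$\eps$-robust at $x$} if $C(x;y)=C^O(x)$ for every $y$ with at most $\eps\ell$ wrong answers.
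\end{definition}

This formulation, from \cite{GKRX26}, is implied by the one in \cite{CKX26}. An \emph{interactive proof for $C$ at $x$ with robustness $\eps$} must work for every oracle for which $C^O$ is $\eps$-robust at $x$. If $C^O(x)=1$, the honest prover must convince the verifier with probability at least $2/3$. Otherwise no prover, however powerful, may succeed with probability above $1/3$.

\subsection{Claims and the GKR Protocol}

Let $\F$ be a field of characteristic two whose size is a sufficiently large polynomial in $S$. We view $u\in\F^{2^k}$ as a function on $\bin^k$, padding with zeros when needed, and write $\hat u$ for its multilinear extension. A \emph{claim} about $u$ is an assertion $\hat u(z)=\beta$ with $z\in\F^k$ and $\beta\in\F$.

\begin{lemma}[\cite{GKR15}]\label{lem:gkr}
Let $G(a,u_1,u_2)$ be a logspace-uniform Boolean circuit of size $\poly(S)$ and depth $\polylog(S)$. There is a public-coin protocol in which the verifier holds only $a$, and either rejects or outputs one claim about $u_1$ and one about $u_2$. For all fixed bit strings $u_1,u_2$:
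\begin{itemize}
\item if $G(a,u_1,u_2)=1$, the honest prover always produces two true claims;
\item otherwise, any prover produces two true claims with probability at most $1/(400S)$.
\end{itemize}
The rounds and communication are $\tO(1)$, the verifier's time is $\tO(1+|a|)$, and the prover's time is $\poly(S)$.
\end{lemma}

This is the standard form of GKR in which the verifier accesses the input only through its low-degree extension. After $O(\log S)$ repetitions, a random linear combination and one sum-check reduce these accesses to one claim about the multilinear extension. That claim splits into claims about the three parts, and the verifier checks the one about $a$.

\subsection{Checksums}

Let $\rho$ be a power of two and $K=8\rho$. Identify $\bin^k$ with the span of $\F_2$-independent elements $\theta_1,\dots,\theta_k\in\F$, and define
\[
\ck(u)=\Big(\sum_a u(a)\,a^i\Big)_{0\le i<K}.
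\]
Write $u^s(a)=u(a+s)$, and let $u_0,u_1$ be the halves of $u$ according to the last coordinate. Call $H\in\F^K$ \emph{well formed} if $H_{2i}=H_i^2$ whenever $2i<K$. Distances and weights $|\cdot|$ are Hamming.

\begin{lemma}\label{lem:ck}
\begin{enumerate}
\item Distinct vectors with the same checksum are at distance more than $8\rho$.
\item There are invertible linear maps $T_s$ with $\ck(u^s)=T_s\ck(u)$ and $\ck(u)=\ck(u_0)+T_{\theta_k}\ck(u_1)$. Applying $T_s$, or computing the checksum of a vector of length $\rho$, takes $\tO(\rho)$ time.
\item Bit vectors have well-formed checksums. If $\ck(u)$ is well formed and $u$ is within distance $\rho$ of a bit vector, then $u$ is a bit vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is the invertibility of Vandermonde matrices.

For part 2, expand $(a+s)^i$. By Lucas' theorem, $T_s$ is the tensor product of the matrices $\left(\begin{smallmatrix}1&0\\ s^{2^j}&1\end{smallmatrix}\right)$ for $0\le j<\log K$, so it can be applied with $O(K\log K)$ operations. The checksum lists the first $K$ coefficients of $\sum_a u(a)/(1-aX)$, which can be computed by divide and conquer with fast polynomial arithmetic.

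For part 3, if $H=\ck(u)$ and $2i<K$, then $H_i^2+H_{2i}=\sum_a(u(a)^2+u(a))(a^2)^i$. These sums vanish for a bit vector. Conversely, suppose that they vanish and at most $\rho$ entries of $u$ are not bits. The points $a^2$ are distinct, so the Vandermonde argument gives $u(a)^2=u(a)$ for all $a$.
\end{proof}

\section{A Doubly-Efficient Interactive Proof for Robust Oracle Circuits}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $C$ be a logspace-uniform $d$-adaptive oracle circuit, let $1/\ell\le\eps\le1$, and let $\sigma\in\mathbb N$. There is a public-coin interactive proof that $C^O(x)=1$ with perfect completeness and the following parameters:
\begin{itemize}
\item soundness error $2^{-\sigma}$ whenever $C^O$ is $\eps$-robust at $x$;
\item query complexity $O(\sigma/\eps)$;
\item communication complexity $\sigma\cdot\tO(\min\{\ell,d\eps\ell\}+D+m/\eps)$;
\item round complexity $\tO(D)$;
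\item verifier running time $\sigma\cdot\tO(\min\{\ell,d\eps\ell\}+D+m/\eps+n)$; and
\item prover running time $\poly(S,\sigma)$.
\end{itemize}
\end{theorem}

We first prepare the circuit and the proximity test.

\subsection{Dividing the Circuit into Stages}

Let $\tau=\lceil D/d\rceil$, and let $L$ be the least power of two with $L\ge\ell/d$. A \emph{slot} is a pair $(j,i)\in[3d]\times[L]$, so there are at most $6\ell$ slots. We will place the oracle gates in distinct slots. An empty slot makes a fixed query and ignores the answer.

A \emph{state} has one bit for each vertex of $C$. The state $v_0$ holds $x$ and is zero elsewhere. Stage $j$ turns $v_{j-1}$ and $y_j\in\bin^L$ into $v_j$ as follows. It first \emph{writes} $y_j(i)$ at the gate in slot $(j,i)$, for each $i$. It then makes $\tau$ \emph{sweeps}, each of which recomputes all ordinary gates simultaneously from the current state.

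\begin{lemma}\label{lem:stages}
There is a placement such that, for every $y$, the query of slot $(j,i)$ in the evaluation $C(x;y)$ can be read from $v_{j-1}$, and the output can be read from $v_{3d}$. Writing, sweeping and reading a query have logspace-uniform circuits of size $\poly(S)$ and depth $\polylog(S)$.
\end{lemma}

\begin{proof}
Let $\mathrm{lev}(g)$ be the largest number of oracle gates on a path ending at $g$, and let $\mathrm{dep}(g)$ be the length of the longest such path. Put $g$ in class
\[
\mathrm{lev}(g)+\lceil\mathrm{dep}(g)/\tau\rceil\in[2d].
\]
Both summands are nondecreasing along wires, and the first increases on entering an oracle gate. Hence the inputs of an oracle gate lie in earlier classes or are inputs of $C$, and a path within one class has at most $\tau$ gates.

Process the classes in order. A class with $\ell'$ oracle gates receives $\max\{1,\lceil\ell'/L\rceil\}$ consecutive stages, whose slots hold these gates. This uses at most $2d+\ell/L\le3d$ stages. By induction, after the last stage of a class, all gates in that class and earlier ones hold their final values.

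The quantities $\mathrm{lev}$ and $\mathrm{dep}$ are computed from the description of $C$ by repeated squaring over the $(\max,+)$ semiring. The placement then follows by counting. All of this has uniform circuits of polylogarithmic depth.
\end{proof}

\subsection{A Proximity Test}

We prove the following variant of the test in \cite{RR20} for completeness.

\begin{lemma}\label{lem:test}
Let $L>\rho$. There is a public-coin protocol in which the verifier holds a checksum $H$ and a claim, and either rejects or outputs a linear equation in $L/\rho$ coordinates of an unseen vector $t\in\F^L$.
\begin{itemize}
\item If $t$ has checksum $H$ and satisfies the claim, then a prover holding $t$ always produces an equation that holds for $t$.
\item If no vector within distance $\rho$ of $t$ has checksum $H$ and satisfies the claim, then with probability at least $1/3$ the verifier rejects or the equation fails for $t$.
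\end{itemize}
It uses $\tO(1)$ rounds, $\tO(\rho)$ bits, verifier time $\tO(\rho+L/\rho)$, and prover time $\poly(S)$.
\end{lemma}

\begin{proof}
While the length $2^k$ exceeds $\rho$, the parties halve it. Let the claim be $\hat t(z',z_k)=\beta$.
\begin{enumerate}
\item The prover sends the checksums $H^0,H^1$ of the two halves. The verifier checks $H=H^0+T_{\theta_k}H^1$ and sends a random $s\in\bin^{k-1}$.
\item The prover sends the polynomials $f_0(X)=\hat t_0(z'+Xs)$ and $f_1(X)=\widehat{t_1^s}(z'+Xs)$, of degree less than $k$. The verifier checks $\beta=(1+z_k)f_0(0)+z_kf_1(1)$.
\item The verifier sends random $\alpha,\gamma\in\F$. The new vector is $t'=t_0+\alpha t_1^s$, with checksum $H'=H^0+\alpha T_sH^1$ and claim $\widehat{t'}(z'+\gamma s)=f_0(\gamma)+\alpha f_1(\gamma)$.
\end{enumerate}
At length $\rho$, the prover sends the vector, and the verifier checks its checksum and the claim. The verifier picks a random position and outputs the equation saying that the folded $t$ has the announced value there. This involves $L/\rho$ original coordinates. Efficiency follows from Lemma~\ref{lem:ck}. Completeness uses $\widehat{t_1^s}(z)=\hat t_1(z+s)$, which holds in characteristic two.

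For soundness, let $\phi$ be the distance from the current $t$ to the set of vectors satisfying the current checksum and claim, capped at $\rho$. After a rejection put $\phi=\rho$. Initially $\phi=\rho$. Consider a halving in which the checks pass, and let $\phi'$ be the next value.

\emph{Case 1: for some $b$, no vector within distance $2\rho$ of $t_b$ has checksum $H^b$.} We have
\[
H'-\ck(t')=(H^0-\ck(t_0))+\alpha T_s(H^1-\ck(t_1)).
\]
Suppose that for two values of $\alpha$ this is the checksum of a vector of weight at most $\rho$. Solving the two equations shows that each $H^b-\ck(t_b)$ is the checksum of a vector of weight at most $2\rho$, a contradiction. So $\phi'=\rho$ for all but one $\alpha$.

\emph{Case 2: for both $b$, some $u_b=t_b+e_b$ with $|e_b|\le2\rho$ has checksum $H^b$.} These vectors are fixed before $s$ is chosen. The vector $u'=u_0+\alpha u_1^s$ has checksum $H'$ and is within distance $4\rho$ of $t'$. Every other vector with that checksum is at distance more than $\rho$ from $t'$.

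If $(u_0,u_1)$ violates the old claim, then $f_0$ or $f_1$ is incorrect for it. Except with probability $k/|\F|$, the vector $u'$ then violates the new claim, and $\phi'=\rho$.

Otherwise $|e_0|+|e_1|\ge\phi$. Choose subsets $E_b$ of the supports of $e_b$ with $|E_0|+|E_1|=\phi$. For all but $2\rho+1$ values of $\alpha$, the support of $e_0+\alpha e_1^s$ contains $E_0\cup(E_1+s)$, so $\phi'$ is at least the size of this union. Its expected size is $\phi-|E_0||E_1|/2^{k-1}$.

In every case,
\[
\E[\phi']\ge\phi-\rho^2/2^{k+1}-O(\rho(\rho+k)/|\F|).
\]
The middle terms sum to at most $\rho/2$ over all halvings. For large $\F$ the final $\phi$ therefore has expectation at least $\rho/3$. The last step detects an error with probability at least $\phi/\rho$.
\end{proof}

\subsection{The Protocol}

Choose $r=O(\log 2d)$ with $(2/3)^r\le1/(100d)$, and let $\rho$ be the least power of two with $\rho\ge r\eps\ell$. Figure~\ref{fig} gives the protocol for $\rho<L$. If $\rho\ge L$, the prover sends each $y_j$ itself in step 1, and in step 3(b) the verifier checks the claim about $y_j$ directly.

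\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Input:} Both parties have $x$ and access to $O$. The honest prover runs the stages with the true answers, obtaining all $y_j$ and $v_j$.

\medskip
\textbf{The protocol:}
\begin{enumerate}
\item The prover sends $H_j=\ck(y_j)$ for every $j\in[3d]$. The verifier checks that each is well formed.
\item The verifier picks $\lceil18/\eps\rceil$ independent uniform slots. The prover sends their queries. The verifier asks $O$ these queries and records the answers.
\item The current claim is that the output bit of $v_{3d}$ is $1$. For $j=3d,\dots,1$:
\begin{enumerate}
\item For each sweep of stage $j$, from last to first, apply Lemma~\ref{lem:gkr} to the statement ``sweeping this state gives a state satisfying the current claim,'' and make its output the current claim. Then apply the lemma to ``writing $y_j$ into $v_{j-1}$ gives a state satisfying the current claim, and $y_j$ agrees with the answers recorded for stage $j$.'' This gives claims about $v_{j-1}$ and $y_j$.
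\item Run Lemma~\ref{lem:test} $r$ times on $H_j$ and the claim about $y_j$. For each coordinate $i$ in the resulting equations, the prover sends the query of slot $(j,i)$. The verifier asks $O$ these queries and checks the equations on the answers.
\item Apply Lemma~\ref{lem:gkr} to ``$v_{j-1}$ satisfies the claim from (a), and all queries sent for stage $j$ in steps 2 and 3(b) are those read from $v_{j-1}$.'' Its output is the new current claim.
\end{enumerate}
\item The verifier checks the last claim against $v_0$, and accepts if every check has passed.
\end{enumerate}
\end{minipage}}
\caption{The proof system for robust adaptive circuits.}\label{fig}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the protocol has soundness error at most $1/2$. Its verifier sends only random coins, so $\sigma$ parallel repetitions give the theorem.

\paragraph{Completeness.} When $C^O(x)=1$, all statements, claims and equations are true for the honest prover.

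\paragraph{Soundness.} Suppose that $C^O(x)=0$ and $C^O$ is $\eps$-robust at $x$. Fix the prover's first message, which we may assume is well formed. We define a reference execution, starting from $v_0^*=v_0$. Given $v_{j-1}^*$, let $t_j$ list the true answers to the stage-$j$ queries read from $v_{j-1}^*$. Let $y_j^*$ be the vector within distance $\rho$ of $t_j$ that has checksum $H_j$. By Lemma~\ref{lem:ck}, if it exists then it is unique and binary, and we obtain $v_j^*$ by running stage $j$. If it does not exist, the reference execution stops. When $\rho\ge L$, we take $y_j^*$ to be the string sent.

\begin{claim}\label{clm:stage}
Suppose that $v_{j-1}^*$ is defined, and that one of the following holds when iteration $j$ begins:
\begin{enumerate}
\item[(i)] $y_j^*$ does not exist;
\item[(ii)] $y_j^*$ exists and the current claim is false for $v_j^*$;
\item[(iii)] $y_j^*$ exists and step 2 sampled a slot $(j,i)$ with $y_j^*(i)\ne t_j(i)$.
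\end{enumerate}
Then, except with probability $1/(50d)$, the verifier rejects or the iteration ends with a claim that is false for $v_{j-1}^*$.
\end{claim}

We first finish the analysis using the claim. If the reference execution stops, then (i) holds at the stage where it stops. If it is complete and has at most $\eps\ell$ wrong answers, its output is $0$ by robustness, so (ii) holds for $j=3d$. If it has more wrong answers, step 2 samples one except with probability $(1-\eps/6)^{18/\eps}\le\exp(-3)$, so (iii) holds at some stage.

From that stage downward, the claim keeps producing condition (ii) for the next iteration, until step 4 rejects. The total error is at most $\exp(-3)+3/50<1/2$.

\begin{proof}[Proof of Claim~\ref{clm:stage}]
We exclude two events. The first is that an application of Lemma~\ref{lem:gkr} to a statement false for the reference execution yields only true claims. This has probability at most $(\tau+2)/(400S)\le1/(100d)$. The second is that the soundness hypothesis of Lemma~\ref{lem:test} holds for $t_j$, yet all $r$ runs yield equations that hold for $t_j$. This has probability at most $1/(100d)$.

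Suppose that neither event occurs and the verifier does not reject. If a query sent for stage $j$ differs from the one read from $v_{j-1}^*$, then the statement in (c) is false and we are done. We may therefore assume that the verifier's oracle answers for stage $j$ are the corresponding coordinates of $t_j$.

Under (ii) or (iii), the last statement in (a) is false for $(v_{j-1}^*,y_j^*)$, so one of the two resulting claims is false. If it is the claim about $v_{j-1}^*$, then the statement in (c) is false and we are done.

In the remaining cases, $y_j^*$ either does not exist or violates its claim. If $\rho\ge L$, the direct check rejects. Otherwise no vector within distance $\rho$ of $t_j$ satisfies both $H_j$ and the claim, so an equation in (b) fails. Both contradict our assumption that the verifier does not reject.
\end{proof}

\paragraph{Efficiency.}
The verifier makes at most $\lceil18/\eps\rceil+3d\cdot rL/\rho=O(1/\eps)$ queries, and sending them takes $\tO(m/\eps)$ bits. The checksums and proximity tests take $\tO(d\min\{\rho,L\})=\tO(\min\{d\eps\ell,\ell\})$ bits in $\tO(d)$ rounds. There are $3d(\tau+2)=O(D)$ applications of Lemma~\ref{lem:gkr}, and their explicit inputs have total length $\tO(D+m/\eps)$. The verifier's time obeys the same bounds, with an additional $\tO(n)$ for step 4. The prover runs in polynomial time throughout.
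\end{proof}

\section{A Lower Bound for Robust Oracle Circuits}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\ell$ be sufficiently large, let $d,m\in[\log^{10}\ell,\ell]$ and $q\ge1$ be integers, and let $\eps=\log^{-10}\ell$. There is a $d$-adaptive circuit $C$ with $\ell$ oracle gates, query length at most $m$, size $\poly(\ell)$ and depth $d\cdot\polylog(\ell)$ with the following property. Every interactive proof for $C$ with robustness $\eps$, in which the verifier makes at most $q$ queries and receives at most $c$ bits, satisfies
\[
c+q\ \ge\ \frac{1}{\log^{10}\ell}\cdot\min\Big\{\ell,\ \frac{\min\{d,m\}\cdot\ell}{q}\Big\}.
\]
The verifier may use private coins. Its messages, the number of rounds, and both parties' running times are unrestricted.
\end{theorem}

The circuit has no input but contains some fixed tables. These can instead be supplied as the input $x$ of a logspace-uniform circuit, so Theorem~\ref{thm:main} applies to it. The notation below is independent of Section~\ref{sec:upper}.

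\subsection{The Hard Circuit}

Fix positive integers $d_0,N,w$, with $N$ a power of two, and put
\[
b=Nw,\qquad \Lambda=d_0b,\qquad \kappa=\Lambda^7,\qquad \mu=\lceil400\,d_0\log(3\kappa)\rceil.
\]
We assume that $\Lambda$ is large and $w\ge100\log(3\kappa)$. A \emph{secret} $Y$ consists of $4d_0$ blocks $Y_k$, each made of $N$ symbols $Y_{k,v}\in\bin^w$.

\paragraph{Ingredients.}
By \cite{SS96}, there are a constant $\gamma>0$ and a binary code that encodes $w$ bits into $O(w)$ bits, in which $\gamma w$ errors can be corrected by circuits of polynomial size and polylogarithmic depth.

Let $r=2\log N+2$. For each $t\in\{N,N/2,\dots,1\}$ we use a list $\mathcal U_t$ of $O(rt)$ subsets of $[N]$, each of size at most $N/t$. Every element lies in exactly $r$ of the sets, and
\begin{equation}\label{eq:exp}
\text{every $E\subseteq[N]$ with $|E|\le2t$ meets at least $0.9r|E|$ of the sets.}
\end{equation}
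To obtain such a list, take the fibers of $r$ random maps $[N]\to[2^{21}t]$. When the values on $E$ are exposed one at a time, each repeats an earlier value of its map with probability at most $2^{-20}$. So \eqref{eq:exp} fails for $E$ with probability at most $2^{r|E|}2^{-2r|E|}$, and these probabilities sum to less than one. Finally, cut large fibers into pieces of size at most $N/t$. This adds at most $rt$ sets and preserves \eqref{eq:exp}.

\paragraph{Probes.}
A \emph{probe} $e$ has a set of symbols called its \emph{support}, and an $\F_2$-linear map $h_e$ from those symbols to $\bin^\mu$. Its \emph{query under $Y$} is the string $(e,h_e(Y))$. For each block $k$ there are three kinds of probes.
\begin{itemize}
\item \emph{Data probes.} There is one for each bit of the encoding of each symbol $Y_{k,v}$. Its value is that bit, and its support is the blocks before $k$.
\item \emph{Local tests.} For each $t$ and $U\in\mathcal U_t$, there is a group of $b/t$ probes of value $1$. They test the symbols $(k,v)$ with $v\in U$. Their support is these symbols together with the blocks before $k$.
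\item \emph{A prefix test.} This is a group of $b$ probes of value $1$. They test all symbols in blocks $1,\dots,k$, which also form their support.
\end{itemize}
The oracle $O_Y$ returns $1$ exactly on the queries under $Y$ of the probes of value $1$. We identify an oracle with the set on which it returns $1$.

\begin{lemma}\label{lem:hash}
The maps $h_e$ can be chosen so that the following hold.
\begin{enumerate}
\item For each test, and each nonzero string $\Delta$ supported on the tested symbols, $h_e(\Delta)=0$ for at most a quarter of the test's probes.
\item Fix a symbol $(j,v)$, and let $\Xi$ be the space of strings supported on this symbol and the blocks after $j$. For every set $I$ of probes whose supports contain $(j,v)$, the map $(h_e)_{e\in I}$ on $\Xi$ either determines the symbol $(j,v)$ or has rank at least $\mu|I|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the maps independently and uniformly. There are $O(\Lambda\log^2\Lambda)\le\Lambda^2$ probes. A test with $n'$ probes tests at most $4d_0n'$ bits. It therefore violates part 1 with probability at most $2^{4d_0n'}2^{n'}2^{-\mu n'/4}\le2^{-\mu/8}$.

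For part 2, an element of $\Xi$ that is nonzero at $(j,v)$ lies in the kernel with probability $2^{-\mu|I|}$. If both alternatives fail, the kernel has more than $|\Xi|2^{-\mu|I|/2}$ elements, at least half of which are nonzero at $(j,v)$. By Markov's inequality this has probability at most $2^{1-\mu|I|/2}$. A union bound over the tests, symbols and sets $I$ completes the proof.
\end{proof}

\paragraph{The circuit.}
The circuit keeps a list $\pi$ of guessed blocks, initially empty, and computes its queries from its current guesses. A test \emph{passes} if at least half of its queries return $1$.

The circuit makes $4d_0$ steps. In each step it runs the prefix test on its list; the empty list always passes. If the test fails, it deletes the last block. Otherwise it sets a guess for the next block to zero, runs the following phases for $t=N,N/2,\dots,1$, and appends the result.
\begin{enumerate}
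\item Run the local tests for $\mathcal U_t$. A symbol is a \emph{suspect} if more than half of its $r$ tests fail.
\item For each of the first $2t$ suspects, ask each of its data probes $N/t$ times. Take majorities, decode, and overwrite the guess for that symbol.
\end{enumerate}
The circuit accepts if the final list has at least $3d_0$ blocks. Gates that a step does not need make a fixed query.

Each phase uses $O(rb)$ oracle gates in two adaptive levels. In total there are $O(\Lambda\log^2\Lambda)$ oracle gates. The adaptivity and query length are $O(d_0\log\Lambda)$, the size is $\poly(\Lambda)$, and the depth is $d_0\polylog(\Lambda)$.

Call an oracle \emph{sparse} if, for every list $\pi$ of $3d_0$ blocks, it returns $1$ on at most $\Lambda/2$ of the $2\Lambda$ prefix-test queries under $\pi$ for blocks $d_0\le k<3d_0$. Let $\eta=1/(20+4/\gamma)$.

\begin{lemma}\label{lem:robust}
If at most $\eta\Lambda/2$ answers are wrong, then $C$ accepts with every oracle $O_Y$ and rejects with every sparse oracle.
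\end{lemma}

\begin{proof}
Suppose that $C$ accepts with a sparse oracle. For each $d_0\le k<3d_0$, the first $k$ blocks of the final list passed the prefix test when block $k+1$ was last appended. So at least $\Lambda$ of the $2\Lambda$ queries above were answered $1$. At least $\Lambda/2$ of these answers are wrong, a contradiction.

Now consider $O_Y$. Call a step \emph{good} if it has fewer than $\eta b$ wrong answers. By Lemma~\ref{lem:hash}(1), a prefix test gives the right verdict unless at least a quarter of its answers are wrong. The same holds for a local test when the earlier blocks are correct. In particular, a good step deletes a block if and only if the list is not a prefix of $Y$.

We show that a good step starting from a prefix of $Y$ appends the correct block. Suppose that phase $t$ starts with a set $E$ of at most $t$ incorrect symbols, as it does for $t=N$. At most $4\eta t$ local tests give a wrong verdict.

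Let $M\subseteq E$ be the incorrect symbols that are not suspects. At least half of the tests containing each of them give a wrong verdict. By \eqref{eq:exp}, $0.9r|M|\le4\eta t+r|M|/2$, so $|M|\le10\eta t$.

If $t$ correct symbols were suspects, more than half of the tests containing each would meet $E$ or give a wrong verdict. Then \eqref{eq:exp} would give
\[
0.9r(|E|+t)\le r|E|+4\eta t+rt/2,
\]
which is false. Hence there are at most $2t$ suspects, and all are reread.

Spoiling a rereading takes at least $\gamma b/(2t)$ wrong answers. So the phase ends with at most $(10+2/\gamma)\eta t=t/2$ incorrect symbols. After phase $t=1$ there are none.

Finally, consider the length of the longest correct prefix of the list, minus the number of blocks after it. A good step increases this by one, and any step decreases it by at most one. At most $d_0/2$ steps are not good, so its final value is at least $3d_0$, and $C$ accepts.
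\end{proof}

\subsection{The Cheating Prover}

\begin{proposition}\label{prop}
No protocol with $q\le d_0N/100$ and $c+q\le d_0w/100$ has completeness $2/3$ for all oracles $O_Y$ and soundness error $1/3$ for all sparse oracles.
\end{proposition}

\begin{proof}
Suppose that such a protocol exists. We may assume that the verifier makes exactly $q$ queries and requests exactly $c$ bits, one at a time, with an arbitrary message attached to each request. We may also assume that the honest prover is a deterministic function of $Y$ and these messages. Let $\omega$ denote the verifier's coins. Put
\[
p=\Lambda^{-2},\qquad s=\lfloor w/(100\log(3\kappa))\rfloor.
\]
Then $s\ge1$ and $\mu s/2\ge d_0w$.

Choose $Y$ and $(j,v)\in[d_0]\times[N]$ independently and uniformly. Write $u=Y_{j,v}$ and $\xi=(u,Y_{>j})$. Let $W$ consist of $(j,v)$ and all symbols outside $\xi$.

A probe is \emph{hidden} if its support contains $(j,v)$. Let $Z(\xi)$ be the part of $O_Y$ that belongs to hidden probes. Apart from the data probes of symbol $(j,v)$, every other probe has its query and value determined by $W$. Let $K$ be the part of $O_Y$ that belongs to those other probes.

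\paragraph{Bookkeeping.}
We follow the prover with a set $X$ of candidates for $\xi$ and a set $A$ of queries. Initially $X$ contains all candidates and $A$ is empty. After each prover bit, we discard the candidates for which the honest prover would have sent the other bit.

Call a nonempty set $T$ of queries \emph{heavy} if it is disjoint from $A$, satisfies $|A\cup T|\le s$, and has
\[
\Pr_{\xi'\in X}[T\subseteq Z(\xi')]>\kappa^{-|T|}.
\]
While there is a heavy set, we take the first one and ask the \emph{question} whether $T\subseteq Z(\xi)$. We restrict $X$ according to the reply, and add $T$ to $A$ if the reply is yes. This terminates, since each question shrinks $X$ or enlarges $A$. Always $A\subseteq Z(\xi')$ for all $\xi'\in X$.

No set is heavy initially. Indeed, if $T\subseteq Z(\xi')$ for some $\xi'$, its queries belong to distinct hidden probes. By Lemma~\ref{lem:hash}(2), they impose at least $\min\{w,\mu|T|/2\}\ge|T|\log\kappa$ independent linear conditions when $|T|\le s$. Thus no set is heavy whenever the verifier makes a query or requests a bit.

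\paragraph{Three experiments.}
In the \emph{honest} experiment, the honest prover talks to the verifier, whose oracle is $O_Y$.

The \emph{ideal} experiment is the same, except that each query is answered by $K\cup A$, using the current $A$. A \emph{history} consists of $\omega$, $W$, and the prover bits, replies and oracle answers so far. In the ideal experiment, the oracle answers and verifier messages are functions of the earlier history. Hence, given the history, $\xi$ is uniform on $X$.

In the \emph{real} experiment the oracle is $K\cup R$. Here $R$ contains each string $(e,a)$, with $e$ hidden and $a\in\bin^\mu$, independently with probability $p$. The cheating prover knows $W$ and $R$ and maintains $(X,A)$, without choosing any $\xi$.

When asked for a bit, it considers the \emph{outcome} $o$ consisting of the next bit and the replies that follow it. Let $\nu$ be the distribution of $o$ for a uniform candidate in $X$, and let $A_o$ be the set that $o$ adds to $A$. The prover chooses $o$ with probability
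\[
\frac{\nu(o)\,p^{-|A_o|}\,\mathbf 1[A_o\subseteq R]}{\zeta(R)},
\]
where $\zeta(R)$ is the sum of the numerators. If $\zeta(R)=0$, it samples from $\nu$. It sends the bit and updates $(X,A)$.

\begin{claim}\label{clm:ideal}
The ideal experiment accepts with probability at least $2/3-0.07-q/\kappa$.
\end{claim}

\begin{claim}\label{clm:real}
The acceptance probabilities of the real and ideal experiments differ by at most $2/\Lambda$.
\end{claim}

These claims imply the proposition. All prefix probes of blocks $k\ge d_0$ are hidden. A union bound over lists and subsets shows that $K\cup R$ fails to be sparse with probability at most $2^{3\Lambda}2^{2\Lambda}p^{\Lambda/2}=o(1)$. So there are fixed $W$ and $R$ for which the oracle is sparse and the cheating prover succeeds with probability above $1/2$. This contradicts soundness.

\begin{proof}[Proof of Claim~\ref{clm:ideal}]
Run the honest and ideal experiments with the same $Y,j,v,\omega$. They are identical until the first of these events:
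\begin{enumerate}
\item[(a)] the verifier asks a query belonging to a data probe of symbol $(j,v)$;
\item[(b)] the verifier asks a query in $Z(\xi)\setminus A$ while $|A|<s$;
\item[(c)] $|A|$ reaches $s$.
\end{enumerate}
The probability that a given event comes first can be bounded in either experiment. In the honest one, the verifier's queries are independent of $(j,v)$, so (a) has probability at most $q/(d_0N)\le0.01$. In the ideal one, no singleton is heavy, so (b) has probability at most $q/\kappa$. It remains to show that (c) comes first with probability at most $0.06$.

Let $\Pi$ be the $c+q$ bits that the verifier receives from the prover and the oracle in the honest experiment. Write $\mathrm H$ for entropy and $\mathrm I$ for mutual information. By the chain rule,
\begin{equation}\label{eq:info}
\mathrm I(\Pi;u\mid\omega,W)\le\frac1{d_0}\sum_{k=1}^{d_0}\mathrm I(\Pi;Y_k\mid\omega,Y_{<k})\le\frac{c+q}{d_0}\le\frac w{100}.
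\end{equation}
If (c) comes first, let $\Gamma$ be the string of replies up to that time. Otherwise let $\Gamma=\bot$. We show that
\begin{equation}\label{eq:ent}
\mathrm H(\Gamma\mid\omega,W,\Pi)\le1+s\log(3\kappa)\le1+w/100.
\end{equation}

Consider a question about $T$ whose reply is yes for an $\alpha$ fraction of $X$. Charge $\log(1/\alpha)$ for yes and $\log(1/(1-\alpha))$ for no. Since $\alpha>\kappa^{-|T|}$, the expected charge in the ideal experiment is at most
\[
\alpha\log(3/\alpha)\le\alpha|T|\log(3\kappa).
\]
The expected growth of $|A|$ at this question is $\alpha|T|$. As $|A|\le s$, the expected total charge is at most $s\log(3\kappa)$.

Given $(\omega,W,\Pi)$, the messages of the honest experiment are known, so each question is determined by the earlier replies. The possible strings $\Gamma\ne\bot$ thus form a prefix-free set on which $\sum2^{-\mathrm{charge}}\le1$. Give $\bot$ weight $1/2$ and every other string weight $2^{-\mathrm{charge}}/2$. The entropy is at most the expected value of $\log(1/\mathrm{weight})$. The two experiments agree throughout $\Gamma$ when $\Gamma\ne\bot$, so \eqref{eq:ent} follows.

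When $\Gamma\ne\bot$, the tuple $(\omega,W,\Pi,\Gamma)$ determines $A$, and hence $h_e(Y)$ for $s$ distinct hidden probes. By Lemma~\ref{lem:hash}(2), either these values determine $u$, or they confine $\xi$ to a subspace coset of codimension at least $\mu s/2\ge d_0w$. Let $P_1$ be the probability that $\Gamma\ne\bot$ and the first alternative holds. Let $P_2$ be the remaining probability of $\Gamma\ne\bot$. Since $\xi$ is uniform given $(\omega,W)$, equations \eqref{eq:info} and \eqref{eq:ent} give
\begin{align*}
wP_1&\le\mathrm I(\Pi,\Gamma;u\mid\omega,W)\le w/100+1+w/100,\\
d_0wP_2&\le\mathrm I(\Pi,\Gamma;\xi\mid\omega,W)\le c+q+1+w/100.
\end{align*}
As $w\ge100$, both probabilities are at most $0.03$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:real}]
We compare the real pair (history, $R$) with the pair (ideal history, $A\cup R'$), where $R'$ is an independent copy of $R$. Initially they have the same distribution. We show that applying one real step to the ideal pair gives the next ideal pair, up to statistical distance $2\Lambda^{-2}$. There are $c+q\le\Lambda$ steps, so the claim follows.

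For an oracle query, $K\cup A\cup R'$ and $K\cup A$ give different answers with probability at most $p$.

For a prover bit, fix the history and let $\lambda$ be the distribution of $R=A\cup R'$. In the next ideal pair, $o$ is drawn from $\nu$ and the set is $A\cup A_o\cup R'$. So $(o,R)$ has probability
\[
\lambda(R)\,\nu(o)\,p^{-|A_o|}\,\mathbf 1[A_o\subseteq R].
\]
The real step gives the same expression divided by $\zeta(R)$, when this is nonzero. The statistical distance is $\frac12\E_\lambda|\zeta-1|$, and $\E_\lambda\zeta=1$.

Let $o,o'$ be independent samples from $\nu$. No set was heavy before this bit, so every $T\subseteq A_o$ has $\Pr_{o'}[T\subseteq A_{o'}]\le\kappa^{-|T|}$. Therefore
\[
\E_\lambda\zeta^2=\E_{o,o'}\,p^{-|A_o\cap A_{o'}|}
\le\E_o\sum_{T\subseteq A_o}(p\kappa)^{-|T|}
\le(1+\Lambda^{-5})^s\le1+2\Lambda^{-4}.
\]
By Cauchy--Schwarz, the distance is at most $2\Lambda^{-2}$.
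\end{proof}
This completes the proof of the proposition.
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound is immediate if $q>\ell/\log^6\ell$. Otherwise let $d_0=\lfloor\min\{d,m\}/\log^6\ell\rfloor$, let $N$ be the least power of two with $N\ge\max\{1,100q/d_0\}$, and let $w=\lfloor\ell/(d_0N\log^3\ell)\rfloor$.

Then $d_0N\le200\ell/\log^6\ell$, so $w=\Omega(\log^3\ell)$ and $\Lambda=\Theta(\ell/\log^3\ell)$. For large $\ell$, the construction applies and meets the stated bounds on adaptivity, query length, size and depth. It has fewer than $\ell$ oracle gates, and we pad it with gates whose answers are ignored.

Since $\eta\Lambda/2\ge\eps\ell$, Lemma~\ref{lem:robust} shows that $C$ is $\eps$-robust for every $O_Y$ and every sparse oracle. Proposition~\ref{prop} now gives
\[
c+q>\frac{d_0w}{100}=\frac{\Lambda}{100N}
=\Omega\Big(\frac1{\log^9\ell}\min\Big\{\ell,\frac{\min\{d,m\}\,\ell}{q}\Big\}\Big).\qedhere
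\]
\end{proof}

\begin{corollary}\label{cor}
Let $\log^{11}\ell\le d\le m\le\ell$, $\eps=\log^{-10}\ell$ and $B=\min\{\ell,\sqrt{d\ell m}\}$. In the worst case over $d$-adaptive circuits with $\ell$ oracle gates, query length $m$, size $\poly(\ell)$ and depth $\tO(d)$, proofs with robustness $\eps$ satisfy the following.
\begin{enumerate}
\item For $1/\eps\le q\le B/m$, the optimal communication with $O(q)$ queries is $\widetilde\Theta(\min\{\ell,d\ell/q\})$.
\item The optimal value of $c+mq$ is $\widetilde\Theta(B)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, we have $mq\le\min\{\ell,d\ell/q\}$. Apply Theorem~\ref{thm:main} with robustness $1/q\le\eps$. In Theorem~\ref{thm:lower}, the additive $q$ is negligible because $m\ge\log^{11}\ell$.

For part 2, take $q=\sqrt{d\ell/m}$ if $dm\le\ell$, and $q=1/\eps$ otherwise. Conversely, if $c+mq\le B'$, then $q\le B'/m$. Theorem~\ref{thm:lower} gives $B'=\widetilde\Omega(\min\{\ell,d\ell m/B'\})$, so $B'=\widetilde\Omega(B)$.
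\end{proof}

\section{Conclusion}\label{sec:conc}

Against a single unrestricted prover, adaptivity need not increase the number of questions put to the oracle. It does increase the communication, and we have determined by how much when queries are long enough. Several questions remain.

\begin{itemize}
\item \textbf{Short queries.} For $m<d$, our lower bound has the factor $m$ where the protocol has $d$. Which is correct?
\item \textbf{Bounded space.} The hard circuit remembers all of its earlier answers. Can the factor $d$ be removed for computations with small memory?
\item \textbf{Prover efficiency.} Our prover runs in polynomial time. Can it run in linear time, as it does with rewinding \cite{GKRX26}?
\end{itemize}

\begin{thebibliography}{GKRX26}
\bibitem[BCG25]{BCG25} A. Barbara, A. Chiesa, Z. Guan. Relativized succinct arguments in the ROM do not exist. TCC 2025.
\bibitem[BIP24]{BIP24} J. Brown-Cohen, G. Irving, G. Piliouras. Scalable AI safety via doubly-efficient debate. ICML 2024.
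\bibitem[BM09]{BM09} B. Barak, M. Mahmoody. Merkle puzzles are optimal. CRYPTO 2009.
\bibitem[CHKX26]{CHKX26} L. Chen, M. M. Hong, Y. T. Kalai, Z. Xi. Towards a doubly efficient IP = PSPACE. arXiv:2606.21799.
\bibitem[CKX26]{CKX26} L. Chen, Y. T. Kalai, Z. Xi. How to avoid debate: scalable AI safety via doubly-efficient interactive proofs. arXiv:2607.03561.
\bibitem[FRPU94]{FRPU94} U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
\bibitem[GK26]{GK26} S. Goldwasser, Y. T. Kalai. Incrementally verifiable oracle aided computation. arXiv:2611.14698.
\bibitem[GKR15]{GKR15} S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. J. ACM, 2015.
\bibitem[GKRX26]{GKRX26} Z. Guan, Y. T. Kalai, R. D. Rothblum, Z. Xi. Efficient scalable oversight via rewinding. arXiv:2610.40535.
\bibitem[GPW17]{GPW17} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
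\bibitem[ICA18]{ICA18} G. Irving, P. Christiano, D. Amodei. AI safety via debate. arXiv:1805.00899.
\bibitem[KR15]{KR15} Y. T. Kalai, R. D. Rothblum. Arguments of proximity. CRYPTO 2015.
\bibitem[MNSZ22]{MNSZ22} E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
\bibitem[RR20]{RR20} G. N. Rothblum, R. D. Rothblum. Batch verification and proofs of proximity with polylog overhead. TCC 2020.
\bibitem[RRR16]{RRR16} O. Reingold, G. N. Rothblum, R. D. Rothblum. Constant-round interactive proofs for delegating computation. STOC 2016.
\bibitem[RVW13]{RVW13} G. N. Rothblum, S. Vadhan, A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. STOC 2013.
\bibitem[SS96]{SS96} M. Sipser, D. A. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.
\end{thebibliography}

\end{document}
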